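# Minimal Data for the Reconstruction of Generic Undirected Networks: Free Responses and Graph Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noise-free samples of the full state are needed to reconstruct an undirected discrete-time network. Suppose that the coupling matrix lies in a known subspace of symmetric matrices. We prove that, for almost all couplings and initial states, a single unforced trajectory identifies it in as few steps as the best experiment with arbitrary inputs and resets. This holds for linear dynamics, and for analytic nonlinear dynamics that are linear in the couplings and satisfy a definiteness condition. For a generic consensus network on a known graph, the minimal number of steps is the least dimension in which the graph has a placement without stresses. If the graph is connected but unknown, one further step singles out the network among all consensus networks with at most as many edges. In this sense, five samples determine a generic connected planar consensus network of any size. Five samples also suffice in continuous time.

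## I. Introduction

Sensor networks, epidemics and populations of neurons are modelled as dynamical systems coupled along a graph. The graph and its weights often have to be inferred from data. When the network cannot be actuated, the only data available may be a short transient.

Van Waarde, Tesi and Camlibel [1] studied reconstruction from one such *free response*. They showed that a symmetric state matrix $X$ is determined by the trajectory from $x_0$ if and only if $(x_0^\top,X)$ is observable, and they computed $X$ from a constrained Lyapunov equation. They also showed that prior knowledge can make observability unnecessary. For sampled data, their method uses at least $n+1$ samples, where $n$ is the number of nodes. This raises two questions. How many samples does a given network need? And how many could be saved by actively exciting it?

Earlier work falls into two groups. The first relies on *excitation*. Sparse networks can be learned from random inputs [2] or from repeated experiments [3], and shortest input signals for unstructured linear systems are designed in [4]. The number of freely chosen matrix–vector products needed to recover a structured matrix is studied in [5], [6]. For symmetric matrices with a given zero pattern, this number is governed by rigidity theory, as Gross and Sullivant [7] found in their work on independent Gaussian samples.

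The second group considers a *single trajectory*. Identifiability has been characterized by rank conditions on that trajectory [8], [9], and these conditions often fail for sparse directed systems [10]. Boullé, Halikias, Otto and Townsend [11] prove a zero–one law for linearly parametrized analytic models: either almost every input identifies the model or none does. These results do not give the minimal length of the record for a given structure.

The counts of the first group do not automatically apply to the second. The states on a trajectory depend on the unknown matrix, and they satisfy algebraic relations, such as $x(1)^\top x(1)=x(0)^\top x(2)$ in the linear case. For directed networks the counts indeed fail (Remark 1).

In this note we show that, for generic undirected networks, nothing is lost. All data are noise-free measurements of the full state. We make three contributions.

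1. For every subspace of symmetric matrices and every $m$, the ambiguity left by $m$ steps of a generic discrete-time free response has the least dimension that any experiment of length $m$ can achieve (Theorem 3). This covers linear dynamics and the nonlinear dynamics of Assumption 1.
2. For generic linear networks on a known connected graph, we express the exact minimal length through rigidity. If the graph is unknown, one further step makes the true network the unique sparsest explanation of the data (Theorems 6 and 7). The same number of equally spaced samples suffices in continuous time (Theorem 10).
3. For a known structure, the constrained Lyapunov equation of [1] generically works at the minimal length. For consensus networks with an unknown graph and distinct eigenvalues, we give an algorithm that, for almost all initial states, needs at most twice that length. It runs in polynomial time for each fixed length (Theorem 12).

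Section II collects preliminaries and Section III states the problems. Section IV treats solvability and Section V reconstruction methods. An example is given in Section VI, and Section VII concludes.

## II. Preliminaries

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $h'$ for the Jacobian of a map $h$. A square matrix $A$, symmetric or not, is *positive definite* if $w^\top Aw>0$ for all $w\ne0$. For a space $\mathcal N$ of matrices we put $\mathcal Nz=\{Dz\mid D\in\mathcal N\}$. The words *generic*, *almost all* and *null set* refer to Lebesgue measure.

### A. Preliminaries on analytic maps

We use three standard facts about real analytic maps.

- **(A1)** The zero set of a nonzero analytic function on a connected open set is a null set [13]. Hence an analytic matrix function on such a set attains its maximal rank on an open set of full measure.
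- **(A2)** If the Jacobian determinant of an analytic map $\mathbb R^N\to\mathbb R^N$ is not identically zero, then preimages of null sets are null. This follows from (A1) and the inverse function theorem.
- **(A3)** The zero set of an analytic map on an open subset of $\mathbb R^N$ is a countable union of smooth submanifolds [14].

### B. Preliminaries on graph theory

Graphs $G=(V,E)$ are simple and undirected, with $V=\{1,\dots,n\}$ and $n\geq2$. Following [1], $\mathcal Q(G)$ is the set of symmetric matrices whose nonzero off-diagonal entries are exactly those indexed by edges. The set $\mathcal L(G)$ consists of the Laplacians

$$L(w)=\sum_{\{i,j\}\in E}w_{ij}(e_i-e_j)(e_i-e_j)^\top$$

with all $w_{ij}>0$. We also use the notation $L(w)$ for weights of arbitrary sign. The sets $\mathcal Q(G)$ and $\mathcal L(G)$ are open in their linear spans, which have dimensions $n+|E|$ and $|E|$. The *degeneracy* $\kappa(G)$ is the largest minimum degree of a subgraph of $G$.

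### C. Preliminaries on rigidity

Place the nodes at points $p_1,\dots,p_n\in\mathbb R^m$. A *stress* of this placement is a vector $\omega\in\mathbb R^E$ such that

$$\sum_{j:\{i,j\}\in E}\omega_{ij}(p_i-p_j)=0\qquad\text{for all }i\in V.\tag{1}$$

Let $\rho(G)$ be the least $m$ for which some placement in $\mathbb R^m$ has no nonzero stress. Equivalently, it is the least $m$ for which $E$ is independent in the generic $m$-dimensional rigidity matroid. The following facts are classical [15].

- $\rho(G)\le1$ if and only if $G$ is a forest.
- $\rho(G)\le2$ if and only if every subgraph on $n'\geq2$ nodes has at most $2n'-3$ edges [16].
- $\rho(G)\le3$ if $G$ is planar [17].
- If $\rho(G)\le m\le n$, then $|E|\le mn-\binom{m+1}{2}$.

Moreover, every graph with an edge satisfies

$$\kappa(G)/2<\rho(G)\le\kappa(G).\tag{2}$$

For the upper bound, take points in general position in dimension $\kappa(G)$. By (1), a stress vanishes on the edges at a node of degree at most $\kappa(G)$. Delete that node and repeat. For the lower bound, a subgraph on $n'$ nodes with minimum degree $\kappa(G)$ has at least $\kappa(G)n'/2$ edges, while its equations (1) have rank at most $m(n'-1)$.

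## III. Problem formulation

We consider networks of the form

$$x(k+1)=f(x(k))+B(x(k))\,X\,h(x(k)),\qquad x(0)=x_0.\tag{3}$$

The coupling matrix $X\in\mathbb S^n$ is unknown. The maps $f,h:\mathbb R^n\to\mathbb R^n$ and $B:\mathbb R^n\to\mathbb R^{n\times n}$ are known and real analytic.

**Assumption 1.** The uncoupled system $\xi(k+1)=f(\xi(k))$ has a trajectory along which $h'(\xi(k+1))B(\xi(k))$ is positive definite for all $k\geq0$.

Our main example is the linear network

$$x(k+1)=(I+X)x(k),\tag{4}$$

which is a consensus network when $X\in-\mathcal L(G)$. The system $x(k+1)=Xx(k)$ carries the same information, because the vectors $X^kx_0$ and $(I+X)^kx_0$ are related by a fixed invertible triangular transformation.

Assumption 1 also holds for the following standard models, with step size $\tau>0$:

- neural networks, $x^+=(1-\tau)x+\tau X\tanh(x)$;
- epidemic networks, $x^+=(1-\tau\gamma)x+\tau\operatorname{diag}(\mathbf 1-x)Xx$;
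- Lotka–Volterra networks, $x^+=x+\tau\operatorname{diag}(x)(r+Xx)$ with all $r_i>0$.

Take the zero trajectory in the first two cases and a positive trajectory in the third.

**Definition 1.** A matrix $\bar X$ *explains $m$ steps* if replacing $X$ by $\bar X$ in (3) leaves $x(0),\dots,x(m)$ unchanged. Let $X\in\mathcal M\subseteq\mathbb S^n$. The reconstruction problem for $(x_0,X,\mathcal M)$ is *solvable in $m$ steps* if $X$ is the only matrix in $\mathcal M$ that explains $m$ steps.

Note that $m$ steps correspond to $m+1$ samples.

We compare the free response with general experiments. An *experiment of length $m$* selects states $\xi_0,\dots,\xi_{m-1}$ and observes the successor of each under (3). The selection may be adaptive and may even use knowledge of $X$. This includes resets and known additive inputs at all nodes.

For a subspace $\mathcal S\subseteq\mathbb S^n$, define

$$\mathcal N(z_0,\dots,z_{m-1})=\{D\in\mathcal S\mid Dz_0=\dots=Dz_{m-1}=0\},$$

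$$\nu_m=\min_{z_0,\dots,z_{m-1}\in\mathbb R^n}\dim\mathcal N(z_0,\dots,z_{m-1}),\qquad m^*(\mathcal S)=\min\{m\mid\nu_m=0\}.$$

Clearly $m^*(\mathcal S)\le n$. In any experiment, all matrices in

$$X+\mathcal N(h(\xi_0),\dots,h(\xi_{m-1}))\tag{5}$$

produce the same observations. If $X\in\mathcal S$ and all $B(\xi_k)$ are invertible, no other matrix in $\mathcal S$ does. Thus every experiment of length $m$ leaves an ambiguity of dimension at least $\nu_m$, and none shorter than $m^*(\mathcal S)$ identifies $X$.

**Problem 1.** Find the least number of steps in which the reconstruction problem is generically solvable, for a known and for an unknown graph.

**Problem 2.** Compute $X$ from a record of this, or comparable, length.

## IV. Main results: solvability from a short free response

We first treat a known subspace and then competing subspaces. After that we specialize to graphs and pass to continuous time.

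### A. Solvability for a known structure

The next theorem states that the free response attains the lower bound $\nu_m$ for all $m$ at once.

**Theorem 3.** *Let Assumption 1 hold and let $\mathcal S$ be any subspace of $\mathbb S^n$. For almost all $(X,x_0)\in\mathcal S\times\mathbb R^n$ and every $m$, the matrices in $\mathcal S$ that explain $m$ steps form an affine space of dimension $\nu_m$. For these pairs, the reconstruction problem for $(x_0,X,\mathcal S)$ is solvable in $m$ steps if and only if $m\geq m^*(\mathcal S)$.*

The idea is to treat the part of $X$ that has not yet been identified as a control input. Changing it leaves the past untouched and moves the next state. It may move that state only in a few directions, but by symmetry these include all directions that matter for later measurements. Two propositions make this precise.

Call $(z_0,\dots,z_{n-1})$ *optimal* if $\dim\mathcal N(z_0,\dots,z_{k-1})=\nu_k$ for $k=1,\dots,n$. These are finitely many maximal-rank conditions. Hence there is a nonzero polynomial $\pi$, a product of sums of squares of minors, that is nonzero exactly at the optimal tuples. Call $(z_0,\dots,z_k)$ *extendable* if it is an initial segment of an optimal tuple. The extendable vectors $z_0$ are dense in $\mathbb R^n$.

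**Proposition 4.** *Let $(z_0,\dots,z_k)$ be extendable, with $k\le n-2$. Put*

$$\mathcal N_k=\mathcal N(z_0,\dots,z_{k-1}),\qquad\mathcal N_{k+1}=\mathcal N(z_0,\dots,z_k),\qquad W=\sum_{D\in\mathcal N_{k+1}}\operatorname{im}D,$$

*where $\mathcal N_0=\mathcal S$. Then:*

*(a) $W\subseteq\mathcal N_kz_k$.*

*(b) The set of $z$ for which $(z_0,\dots,z_k,z)$ is extendable is dense, and it is invariant under translation by $W^\perp$.*

Part (a) is the classical maximal-rank argument for spaces of matrices, which goes back to Flanders [18].

*Proof.* (a) The kernel of the map $\mathcal N_k\ni F\mapsto Fz$ is $\mathcal N(z_0,\dots,z_{k-1},z)$. At $z=z_k$ it has the least possible dimension $\nu_{k+1}$. Hence $z_k$ maximizes $\dim\mathcal N_kz$.

Choose $F_1,\dots,F_r\in\mathcal N_k$ such that the vectors $F_iz_k$ form a basis of $\mathcal N_kz_k$. Suppose that $Dy\notin\mathcal N_kz_k$ for some $D\in\mathcal N_{k+1}$ and $y\in\mathbb R^n$. For small $t\neq0$, the vectors

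$$F_1(z_k+ty),\ \dots,\ F_r(z_k+ty),\quad t^{-1}D(z_k+ty)=Dy$$

are then linearly independent. All of them lie in $\mathcal N_k(z_k+ty)$, which contradicts maximality.

(b) Fix an optimal tuple extending $(z_0,\dots,z_k)$, and vary only its entry $z_{k+1}$. Then $\pi$ is a nonzero polynomial in that entry, which proves density.

Every $D\in\mathcal N_{k+1}$ is symmetric and has its image in $W$, so it vanishes on $W^\perp$. Adding a vector of $W^\perp$ to $z_{k+1}$ therefore changes none of the spaces $\mathcal N(z_0,\dots,z_l)$. This proves invariance. ∎

**Proposition 5.** *Let $z_0$ be extendable. For $X\in\mathcal S$, define*

$$z_{k+1}=\Phi_k(Xz_0,\dots,Xz_k),\qquad k=0,\dots,n-2,\tag{6}$$

*where the maps $\Phi_k:(\mathbb R^n)^{k+1}\to\mathbb R^n$ are continuously differentiable. Suppose that the Jacobian of each $\Phi_k$ with respect to its last argument is positive definite at the origin. Then $(z_0,\dots,z_{n-1})$ is optimal for some $X\in\mathcal S$.*

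*Proof.* By continuity, these Jacobians are positive definite at the arguments in (6) for all $X$ in an open neighborhood $\mathcal O$ of $0\in\mathcal S$. We show by induction on $k$ that some $X\in\mathcal O$ makes $(z_0,\dots,z_k)$ extendable. The case $k=0$ is the hypothesis.

Let $X$ be such a matrix for some $k\le n-2$, and use the notation of Proposition 4. By part (a), there is a linear map $w\mapsto F_w$ from $W$ to $\mathcal N_k$ with $F_wz_k=w$.

Replace $X$ by $X+F_w$. Since $F_wz_l=0$ for $l<k$, induction on $l$ shows that $z_0,\dots,z_k$ and the first $k$ arguments of $\Phi_k$ do not change. The next vector becomes

$$z(w)=\Phi_k(Xz_0,\dots,Xz_{k-1},Xz_k+w).$$

Let $\Pi$ be the orthogonal projection onto $W$. The map $w\mapsto\Pi z(w)$ from $W$ to $W$ has derivative $\Pi A|_W$ at zero, where $A$ is positive definite. This derivative is invertible, because $w^\top\Pi Aw=w^\top Aw>0$ for nonzero $w\in W$. By the inverse function theorem, the values $\Pi z(w)$ with $X+F_w\in\mathcal O$ contain a nonempty open subset of $W$.

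By part (b), extendability of $(z_0,\dots,z_k,z)$ depends only on $\Pi z$, and it holds for a dense set of values of $\Pi z$. Hence $(z_0,\dots,z_k,z(w))$ is extendable for some $w$ with $X+F_w\in\mathcal O$. ∎

*Proof of Theorem 3.* Take the trajectory $\xi$ of Assumption 1. The matrix $h'(\xi(1))$ is invertible, so there are points $x_0$ arbitrarily close to $\xi(1)$ for which $z_0=h(x_0)$ is extendable. Fix one so close that the definiteness condition holds for the first $n$ steps of the uncoupled trajectory from $x_0$.

Put $z_k=h(x(k))$. By (3), the state $x(k+1)$ is an analytic function of $Xz_0,\dots,Xz_k$. Thus (6) holds, and the Jacobian with respect to the last argument is $h'(x(k+1))B(x(k))$. By Proposition 5, the analytic function

$$(X,x_0)\mapsto\pi(z_0,\dots,z_{n-1})$$

is not identically zero on $\mathcal S\times\mathbb R^n$. Neither is $\det B(x(k))$, for any $k$, since it is nonzero at $(0,\xi(0))$. By (A1), all these functions are nonzero at almost every pair. The theorem now follows from (5). For $m>n$ we use that $\nu_n=0$. ∎

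**Remark 1.** Symmetry cannot be dropped. Consider (4) for the directed star in which only $X_{12},\dots,X_{1n}$ may be nonzero. The states $x_2,\dots,x_n$ are constant, so the whole trajectory gives at most one equation for $n-1$ unknowns. An experiment of length $n-1$ identifies them all.

Definiteness cannot be weakened to invertibility either. Take $f(x)=h(x)=x$, $B=\operatorname{diag}(I,-I)$, and let $\mathcal S$ consist of the matrices $\begin{pmatrix}S&S\\S&S\end{pmatrix}$ with $S\in\mathbb S^2$. Then $DBX=0$ for all $D,X\in\mathcal S$, so $Dx(k)=Dx_0$. No free response identifies $X$, although $m^*(\mathcal S)=2$.

### B. Solvability for an unknown structure

We now let a second structure, with no more parameters than the true one, compete for the data.

**Theorem 6.** *Let Assumption 1 hold, and suppose that $\det f'$ is not identically zero. Let $\mathcal S,\bar{\mathcal S}\subseteq\mathbb S^n$ be subspaces with $\dim\bar{\mathcal S}\le\dim\mathcal S$, and let $m=m^*(\mathcal S)$. For almost all $(X,x_0)\in\mathcal S\times\mathbb R^n$:*

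*(a) At most one matrix in $\bar{\mathcal S}$ explains $m$ steps, and none does if $\dim\bar{\mathcal S}<\dim\mathcal S$.*

*(b) Every $\bar X\in\bar{\mathcal S}$ that explains $m+1$ steps explains the entire trajectory.*

*If the vectors $h(x(k))$, $k\geq0$, span $\mathbb R^n$ for at least one pair in $\mathcal S\times\mathbb R^n$, then for almost all pairs the matrix in (b) can only be $\bar X=X$.*

*Proof.* Put $z_k=h(x(k))$ and $Z_j=(z_0\ \cdots\ z_{j-1})$. For $j\in\{m,m+1\}$, consider the linear equation

$$YZ_j=XZ_j,\qquad Y\in\bar{\mathcal S}.\tag{7}$$

By (A1) and the proof of Theorem 3, there is an open set $\mathcal O_j\subseteq\mathcal S\times\mathbb R^n$ of full measure on which:

- $B(x(0)),\dots,B(x(m))$ are invertible;
- $D\mapsto DZ_m$ is injective on $\mathcal S$;
- the coefficient matrix and the augmented matrix of (7) both have constant rank.

On $\mathcal O_j$, the solutions of (7) are the matrices in $\bar{\mathcal S}$ that explain $j$ steps. By the rank condition, (7) is solvable either nowhere or everywhere on $\mathcal O_j$. In the first case there is nothing to prove for this $j$, so consider the second.

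We claim that $\dim\bar{\mathcal S}=\dim\mathcal S$, and that $D\mapsto DZ_m$ is injective on $\bar{\mathcal S}$ at every point of $\mathcal O_j$. Since the rank is constant, the minimum-norm solution $Y$ of (7) is a smooth function of $(X,x_0)$. Fix $x_0$. For $S\in\mathbb S^n$, let $\Psi(S)$ be the sequence $(x(1),\dots,x(m))$ generated by $S$. The derivative of $\Psi$ in a direction $D$ is given by

$$\delta x(k+1)=J_k\,\delta x(k)+B(x(k))Dz_k,\qquad\delta x(0)=0,\tag{8}$$

for certain matrices $J_k$. The matrices $X$ and $Y$ generate the same samples. Hence both $\Psi'(X)$ and $\Psi'(Y)$ have kernel $\{D\in\mathbb S^n\mid DZ_m=0\}$.

Differentiating $\Psi(Y(X))=\Psi(X)$ gives

$$\Psi'(Y)\,Y'(X)=\Psi'(X)|_{\mathcal S}.$$

The right side is injective. Thus $Y'(X):\mathcal S\to\bar{\mathcal S}$ is injective, and by the dimension hypothesis it is bijective. Consequently $\Psi'(Y)$ is injective on $\bar{\mathcal S}$. This proves the claim, and taking $j=m$ gives (a).

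Now take $j=m+1$ and consider the shift $\sigma(X,x_0)=(X,x(1))$. Its Jacobian determinant at $X=0$ is $\det f'(x_0)$. By (A2), almost every pair has all its iterates $\sigma^k(X,x_0)$ in $\mathcal O_{m+1}$. For such a pair and each $k\geq0$, there is a unique $Y_k\in\bar{\mathcal S}$ with

$$(Y_k-X)z_l=0\qquad\text{for }k\le l\le k+m.$$

The difference $Y_k-Y_{k+1}$ annihilates $z_{k+1},\dots,z_{k+m}$. By the claim, applied at $\sigma^{k+1}(X,x_0)$, it is zero. Therefore $(Y_0-X)z_l=0$ for all $l$, which proves (b).

Finally, if the $z_l$ span $\mathbb R^n$ for one pair, they do so for almost all pairs by (A1). Then $Y_0=X$. ∎

### C. Solvability for $\mathcal K=-\mathcal L$ and $\mathcal K=\mathcal Q$

For either of these classes, let $\mathcal K_{\le N}$ be the union of the sets $\mathcal K(H)$ over all graphs $H$ on $V$ with at most $N$ edges. Solvability in $\mathcal K_{\le|E|}$ means that the true network is the unique sparsest explanation of the data, so $|E|$ need not be known in advance.

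**Theorem 7.** *Consider the linear network (4) on a connected graph $G$. Let either $\mathcal K=-\mathcal L$ and $m=\rho(G)$, or $\mathcal K=\mathcal Q$ and $m=\rho(G)+1$.*

*(a) For every $X\in\mathcal K(G)$, no experiment shorter than $m$ determines $X$ within $\mathcal K(G)$. If $\mathcal K=-\mathcal L$, a consensus network with fewer edges produces the same observations.*

*Moreover, the following hold for almost all $(X,x_0)\in\mathcal K(G)\times\mathbb R^n$.*

*(b) The problem for $(x_0,X,\mathcal K(G))$ is solvable in $m$ steps, and no matrix in $\mathcal K_{\le|E|-1}$ explains $m$ steps.*

*(c) The problem for $(x_0,X,\mathcal K_{\le|E|})$ is solvable in $m+1$ steps.*

*(d) If $\mathcal K=-\mathcal L$ and adding some edge to $G$ increases $\rho$, then the problem in (c) is not solvable in $m$ steps.*

*Proof.* Let $\mathcal S$ be the span of $\mathcal K(G)$. We first show that $m^*(\mathcal S)=m$, a computation that is essentially in [7].

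Let $p_i^\top$ be the $i$-th row of a matrix $Z$. Then $L(\omega)Z=0$ is exactly (1), which settles the case $\mathcal K=-\mathcal L$.

For $\mathcal K=\mathcal Q$, the minimum defining $\nu_{k+1}$ is attained generically, so we may assume that $\Lambda=\operatorname{diag}(z_0)$ is invertible. The map $D\mapsto\Lambda D\Lambda$ preserves $\mathcal S$. It sends $\mathcal N(z_0,\dots,z_k)$ onto $\mathcal N(\mathbf 1,\Lambda^{-1}z_1,\dots,\Lambda^{-1}z_k)$. The matrices in $\mathcal S$ that annihilate $\mathbf 1$ are precisely the $L(\omega)$. Hence $m^*(\mathcal S)=\rho(G)+1$.

(a) The first assertion follows from (5), since $\mathcal K(G)$ is open in $\mathcal S$. For the second, take a nonzero stress of the placement given by the experiment, with its sign chosen so that it has a negative entry. Add increasing multiples of it to the weights until a weight first becomes zero.

(b), (c) The space $\mathcal S$ contains a matrix with distinct eigenvalues. For $\mathcal Q$, take a diagonal matrix. For $-\mathcal L$, build a spanning tree by attaching one leaf at a time, each with a sufficiently small positive weight. At each step the nonzero eigenvalues of the Laplacian stay distinct, and the double eigenvalue zero splits into zero and a small positive number.

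Such a matrix has a trajectory that spans $\mathbb R^n$. Now apply Theorem 3, and apply Theorem 6 to the spans of the finitely many sets $\mathcal K(H)$ with at most $|E|$ edges.

(d) Suppose that $\rho(G+e)>m$. Generically, the entries of $x_0$ are distinct and the placement given by $x(0),\dots,x(m-1)$ has no nonzero stress on $G$. It has a nonzero stress $\omega$ on $G+e$, so we may assume $\omega_e>0$. Since $x_0^\top L(\omega)x_0=0$, some entry of $\omega$ is negative. Add multiples of $\omega$ to the weights until a weight of $G$ first becomes zero. The resulting consensus network contains $e$, has at most $|E|$ edges, and explains $m$ steps. ∎

**Corollary 8.** *For almost all weights and initial states, a consensus network (4) on a connected planar graph is determined by four samples if its graph is known. It is the unique sparsest consensus network that explains five samples. For triangulations with $n\geq5$, neither number can be reduced.*

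*Proof.* Planar graphs have $\rho\le3$. A triangulation has $3n-6$ edges, so $\rho=3$ and adding any edge increases $\rho$. Apply Theorem 7. ∎

For trees the corresponding numbers of samples are two and three. For the complete graph, $\rho=n-1$, so $\mathcal K=\mathcal Q$ requires the $n$ steps used in [1].

**Remark 2.** Only one number from the last sample is needed in Theorem 7(c). By Theorem 6(a), finitely many competitors remain after $m$ steps, and each of them predicts $x(m+1)$ incorrectly. Hence $c^\top x(m+1)$ excludes them all for almost every $c\in\mathbb R^n$.

### D. Solvability in continuous time

A common method for continuous-time networks solves linear equations formed from states and velocities [12]. For this method, too, one trajectory is as good as any choice of states.

**Theorem 9.** *Consider $\dot x=f(x)+B(x)Xh(x)$, with $f,B,h$ analytic on $\mathbb R^n$ and $h'(\xi)B(\xi)$ positive definite at some point $\xi$. Let $\mathcal S\subseteq\mathbb S^n$ be a subspace. For almost all $(X,x_0)\in\mathcal S\times\mathbb R^n$, every $m$, and almost all instants $t_1,\dots,t_m$ in the interval of existence, the solutions $\bar X\in\mathcal S$ of*

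$$\dot x(t_k)=f(x(t_k))+B(x(t_k))\bar Xh(x(t_k)),\qquad k=1,\dots,m,$$

*form an affine space of dimension $\nu_m$.*

*Proof.* We may assume $m\le n$. Let $z_k$ be the $k$-th derivative of $h(x(t))$ at $t=0$. For fixed $x_0$, the chain rule and induction give

$$z_{k+1}=h'(x_0)B(x_0)Xz_k+\phi_k(Xz_0,\dots,Xz_{k-1}),$$

with polynomial maps $\phi_k$. Choose $x_0$ near $\xi$ such that $h(x_0)$ is extendable. Proposition 5 applies. By (A1), for almost all $(X,x_0)$ the tuple $(z_0,\dots,z_{n-1})$ is optimal and $B(x_0)$ is invertible.

Fix such a pair. At distinct instants, the vectors $h(x(t_1)),\dots,h(x(t_m))$ have the same span as their successive divided differences. These converge to $z_k/k!$, $0\le k<m$, as the instants tend to zero. Thus the equations have the maximal possible rank at some instants, and by (A1) at almost all instants. ∎

For linear networks, velocities are not needed.

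**Theorem 10.** *Let $\tau>0$, and let $\mathcal S,\bar{\mathcal S}\subseteq\mathbb S^n$ be subspaces with $\dim\bar{\mathcal S}\le\dim\mathcal S$. Suppose that $\mathcal S$ contains a matrix with distinct eigenvalues, and let $m=m^*(\mathcal S)$. For almost all $(X,x_0)\in\mathcal S\times\mathbb R^n$, no $Y\in\bar{\mathcal S}\setminus\{X\}$ satisfies*

$$e^{k\tau Y}x_0=e^{k\tau X}x_0,\qquad k=0,\dots,m+1.\tag{9}$$

*In particular, Theorem 7(c) also holds for the samples $x(k\tau)$ of $\dot x=Xx$.*

*Proof.* Let $\Psi(X,x)=(x,e^{\tau X}x,\dots,e^{m\tau X}x)$. For $\varepsilon\ne0$, an invertible linear transformation turns $\Psi(\varepsilon X,x)$ into

$$\Big(\big((e^{\varepsilon\tau X}-I)/(\varepsilon\tau)\big)^kx\Big)_{k=0}^m.$$

As $\varepsilon\to0$, this map converges with its first derivatives to $(X^kx)_{k=0}^m$. By Theorem 3 and (8), applied with $f=0$, $B=I$ and $h(x)=x$, the limit has injective derivative somewhere on $\mathcal S\times\mathbb R^n$. Hence so does $\Psi$. By (A1), there is an open set $\mathcal O$ of full measure on which this derivative is injective and $(x^\top,X)$ is observable.

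Suppose that the theorem fails. By (A3), the triples $(X,x,Y)$ with $(X,x)\in\mathcal O$ and $Y\in\bar{\mathcal S}\setminus\{X\}$ that satisfy (9) form a countable union of submanifolds. Their projection to $(X,x)$ is not a null set. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. So there is a smooth solution $Y(X,x)\neq X$ of (9) on a nonempty open subset of $\mathcal O$.

Fix a point $(X,x)$ of this subset and differentiate $\Psi(Y(X,x),x)=\Psi(X,x)$. As in Theorem 6, the derivative of $(X,x)\mapsto(Y,x)$ is injective, hence bijective. Therefore the restriction of $\Psi$ to $\bar{\mathcal S}\times\mathbb R^n$ has injective derivative at $(Y(X,x),x)$, and it is injective near that point.

Put $M=e^{\tau X}$. For small $\varepsilon>0$ and $0\le l<n$, define

$$v_l=(I+\varepsilon M)^lx,\qquad Y_l=Y(X,v_l).$$

By (9), for $k\le m$ and $l<n-1$,

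$$e^{k\tau Y_l}v_{l+1}=e^{k\tau Y_l}v_l+\varepsilon e^{(k+1)\tau Y_l}v_l=M^kv_{l+1}.$$

Thus $\Psi(Y_l,v_{l+1})=\Psi(Y_{l+1},v_{l+1})$, and local injectivity gives $Y_l=Y_{l+1}$. It follows that $e^{\tau Y_0}v_l=Mv_l$ for all $l<n$. The $v_l$ span $\mathbb R^n$ by observability, so $e^{\tau Y_0}=e^{\tau X}$. The exponential is injective on $\mathbb S^n$, so $Y_0=X$, a contradiction. ∎

Theorem 10 is a sufficiency result. We do not claim the lower bound of Theorem 7(a) for samples of $\dot x=Xx$.

## V. Main results: reconstruction from a short free response

### A. Reconstruction for a known structure

From the samples of (3), form

$$z_k=h(x(k)),\qquad y_k=B(x(k))^{-1}\big(x(k+1)-f(x(k))\big),$$

$$P=\sum_{k=0}^{m-1}z_kz_k^\top,\qquad Q=\sum_{k=0}^{m-1}\big(y_kz_k^\top+z_ky_k^\top\big).$$

**Corollary 11.** *Let Assumption 1 hold. For almost all $(X,x_0)\in\mathcal S\times\mathbb R^n$, the constrained Lyapunov equation*

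$$SP+PS=Q,\qquad S\in\mathcal S,\tag{10}$$

*has the unique solution $S=X$ if and only if $m\geq m^*(\mathcal S)$.*

*Proof.* Since $y_k=Xz_k$, equation (10) reads $DP+PD=0$ for $D=S-X$. We have

$$\operatorname{tr}\big(D(DP+PD)\big)=2\sum_{k=0}^{m-1}\|Dz_k\|^2.$$

Hence (10) is equivalent to $D\in\mathcal N(z_0,\dots,z_{m-1})$, and Theorem 3 applies. ∎

For a generic consensus network on a known planar graph, a matrix $P$ of rank at most three therefore suffices, whatever the value of $n$.

### B. Reconstruction for $\mathcal K=-\mathcal L$ and an unknown graph

In the setting of Theorem 7(c), one can solve (10) for all graphs in order of increasing number of edges. This search is exponential. With more data it can be replaced by removing one node at a time, as in substitution methods for sparse Hessians [5].

---

**Algorithm 1.** Reconstruction of a consensus network

*Input:* samples $x(0),\dots,x(m)$. *Output:* weights $\hat w_{ij}$, or "failure".

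1. For each $i\in V$, set $p_i=(x_i(k))_{k=0}^{m-1}$ and $b_i=(x_i(k+1)-x_i(k))_{k=0}^{m-1}$. Set $R=V$.
2. Find $i\in R$, a set $J\subseteq R\setminus\{i\}$ with $|J|\le m-1$, and numbers $c_j$ such that $b_i=\sum_{j\in J}c_j(p_j-p_i)$. If there are none, return "failure".
3. For $j\in J$, set $\hat w_{ij}=c_j$ and replace $b_j$ by $b_j-c_j(p_i-p_j)$. Set $\hat w_{ij}=0$ for the other $j\in R\setminus\{i\}$.
4. Remove $i$ from $R$. If $R$ is nonempty, go to step 2. Otherwise return $\hat w$.

---

The algorithm solves $O(n^{m+1})$ linear systems of size at most $m$. Its correctness does not require generic weights.

**Theorem 12.** *Consider (4) with $X=-L(w)$, where $L(w)\in\mathcal L(G)$ has distinct eigenvalues. If $m\geq\kappa(G)+1$, then Algorithm 1 returns $w$ for almost all $x_0$. In particular, $m=2\rho(G)$ suffices.*

*Proof.* Let $M=I+X$ and $Z=(x(0)\ \cdots\ x(m-1))$. We first show that $Z^\top$ is injective on any fixed subspace of dimension $r\le m$, for almost all $x_0$.

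Let $u_1,\dots,u_r$ be a basis of the subspace, and choose $v$ with $(v^\top,M)$ observable. The analytic functions $u_i^\top e^{tM}v$ are linearly independent, so their Wronskian is not identically zero [19]. This Wronskian is the polynomial

$$\det\big(u_i^\top M^kx_0\big)_{1\le i\le r,\ 0\le k<r}$$

evaluated at $x_0=e^{tM}v$. The polynomial is therefore nonzero, which proves the assertion.

Put $w_{ij}=0$ for non-edges. For each choice of $R$, $i$ and $J$ as in step 2, consider the span of $\sum_{j\in R}w_{ij}(e_j-e_i)$ and the vectors $e_j-e_i$, $j\in J$. These are finitely many subspaces of dimension at most $m$. Take $x_0$ such that $Z^\top$ is injective on all of them.

Initially, $b_i=\sum_{j\in R}w_{ij}(p_j-p_i)$ for all $i\in R$. Whenever this identity holds, step 2 has a solution, since some node has at most $\kappa(G)$ neighbors in $R$. As $p_j=Z^\top e_j$, injectivity shows that every solution satisfies

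$$\sum_{j\in J}c_j(e_j-e_i)=\sum_{j\in R}w_{ij}(e_j-e_i).$$

So step 3 assigns the true weights, and the identity holds again after step 4. The last statement follows from (2). ∎

## VI. Illustrative example

Let $G$ be the complete bipartite graph with parts $\{1,2,3\}$ and $\{4,5,6\}$. It has $\rho(G)=2$, so three samples generically determine its nine weights. No node could find its weights separately, since each has three unknowns and only two equations.

Let $L_0$ be the Laplacian with $w_{14}=2$ and all other weights equal to one. Consider (4) with $X=-L_0/10$ and

$$x_0=(2,-1,1,0,-1,1)^\top,\qquad L_0x_0=(8,-3,3,-4,-5,1)^\top.$$

The vectors $x(0)$ and $x(1)$ span the same plane as $x_0$ and $L_0x_0-3x_0$. The latter two place the nodes at

$$(2,2),\quad(-1,0),\quad(1,0),\quad(0,-4),\quad(-1,-2),\quad(1,-2).$$

A placement of this graph in the plane has no nonzero stress if its six points lie on no conic [20]. In coordinates $(s,t)$, the conics through nodes $2,3,5,6$ are $\alpha(s^2-1)+\beta t(t+2)=0$. Nodes $1$ and $4$ require $3\alpha+8\beta=0$ and $-\alpha+8\beta=0$, so $\alpha=\beta=0$.

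Hence (10) recovers all nine weights from three samples. This happens although no initial state makes $(x_0^\top,X)$ observable: both $e_2-e_3$ and $e_5-e_6$ are eigenvectors of $L_0$ with eigenvalue $3$.

The same graph shows that Theorem 3 does not extend to all weights. Suppose that all weights are equal, and let $x_0$ be arbitrary. Choose nonzero vectors $a$ and $b$, supported on the first and second part respectively, that are orthogonal to $\mathbf 1$ and $x_0$. Both are eigenvectors of $X$. The matrix $ab^\top+ba^\top$ therefore annihilates the whole trajectory, and it lies in the span of $\mathcal L(G)$. No free response identifies this network.

## VII. Conclusions

We have shown that inputs and resets cannot shorten the identification of a generic symmetric coupling matrix in a known subspace, for discrete-time dynamics that satisfy Assumption 1. For consensus networks on a connected graph, the minimal number of steps is $\rho(G)$. If the graph is unknown, $\rho(G)+1$ steps generically make the network the unique sparsest explanation of the data.

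The additional step is necessary whenever adding an edge increases $\rho(G)$. We have not determined whether it can be omitted for all other graphs. Our results also concern exact data only, and excitation may well improve the conditioning of the problem when the measurements are noisy.
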